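\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Robust Correlation in Bernoulli Trials\\ with IID Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

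\begin{abstract}
We consider experiments on $n$ units with IID covariates, in which each unit is treated with probability $1/2$ and the average treatment effect is estimated by IPW. For any prior on the outcome regression, the variance is minimized by a design that uses a single coin flip. If the prior is wrong, the design-dependent variance can then be $n$ times that of independent coins. We determine how much of the optimal variance reduction a robust design can be guaranteed to keep. For every covariate distribution and every prior with pointwise second moments at most one, some $\lambda$-sub-Gaussian design keeps half of it, up to an additive error in $n\Var$ of order $\lambda^{-1/200}$. This error depends on neither the sample size nor the dimension. We also give a prior-free version for bounded regression functions, and a version that treats exactly half of the units. The constant $1/2$ is sharp. More generally, suppose that the allowed worst-case variance inflation $\lambda_n$ tends to infinity with $\lambda_n/n\to t\in[0,1]$. Over sequences of such models whose optimal reduction in $n\Var$ stays away from zero, the fraction that can be guaranteed is exactly $(1+t)/2$. Our designs are defined by optimization over exponentially many variables, and we do not give an efficient algorithm.
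\end{abstract}

\section{Introduction}

Suppose that covariates $X_1,\dots,X_n$ are recorded before an experiment, and that each unit must be treated with probability $1/2$. The experimenter is still free to correlate the assignments. Correlation lowers the variance for outcomes that she anticipates and raises it for some that she does not. How much of the benefit must she give up to be protected against the harm?

Our starting point is \citet{morrison2024}. They take the index function $g(x)=\bbE[Y(1)+Y(0)\mid X=x]$ of \citet{bai2022} as known. As in \citet{cytrynbaum2023}, the best design then splits the units into two groups and lets one coin decide which group is treated. The same form is optimal when $g$ has a prior distribution \citep{kasy2016,kallus2018}. Such a design is fragile: its design-dependent variance can exceed that of independent coins by a factor of $n$. Morrison and Owen therefore propose a hybrid with about $n^\alpha$ independent blocks, which lowers the factor to about $n^{1-\alpha}$. This leaves open what the best compromise is when all correlation structures are allowed.

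In this paper we find the best compromise that can be guaranteed for IID covariates. Call the reduction in $n\Var$ relative to independent coins the \emph{gain} of a design. Our main result is that, for every covariate distribution and every prior with $\bbE[g(x)^2]\le1$ for all $x$, there is a $\lambda$-sub-Gaussian design with
\[
\text{gain}\ \ge\ \tfrac12\,(\text{optimal gain})-C\lambda^{-1/200}.
\]
Here $C$ is an absolute constant. Such a design inflates the variance by at most a factor $\lambda$, whatever the outcomes are. The level $\lambda$ needed for a given error does not grow with $n$, and we assume nothing about dimension, smoothness or the spectrum of the prior. We deduce that every design has a robust counterpart that keeps half of its gain, up to the same error, for all $g$ with $|g|\le1$ at once.

We also show that the other half can be out of reach. In an additive model with many-level categorical factors, any design that keeps appreciably more than half of the optimal gain must confound treatment with a binary covariate. In that model, allowing a variance inflation of $n^{0.99}$ does not help. Together, these results identify the guaranteed fraction of the gain as $(1+t)/2$ when the allowed inflation $\lambda_n$ diverges and $\lambda_n/n\to t$.

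The tension between balance and randomness has a long history. \citet{efron1971} measured vulnerability by the largest eigenvalue of the assignment covariance. \citet{banerjee2020}, \citet{kallus2021} and \citet{kapelner2021} study decision-theoretic criteria that weigh optimization against randomization, and \citet{azriel2026} use a bound on that eigenvalue to obtain tight variance estimates. For a small number of covariates, greedy switching \citep{krieger2019} and rerandomization \citep{wang2022} give very good balance with little loss of randomness.

The closest work is the Gram--Schmidt walk design of \citet{harshaw2024}, which is sub-Gaussian and can be sampled efficiently. \citet{cytrynbaum2026} shows that a kernel version attains minimax rates, up to logarithms, over Sobolev classes whose smoothness is at most half the dimension. These guarantees rest on a ridge regression bound. That bound is not a comparison with the optimal design for a given model, and in Section~\ref{sec:examples} we show that it can certify an arbitrarily small fraction of the optimal gain. We know of no earlier result that guarantees a fixed fraction for all models. Our question is also related to the multiple valleys phenomenon for Gaussian spin glasses \citep{chatterjee2014,chen2018}, in which near-optimal sign vectors point in many nearly orthogonal directions. Our lower bound shows that the analogous property can fail for Gram matrices of IID vectors.

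Our results describe what is achievable. The constants are far too large for practical use, and we do not know how to sample the designs in polynomial time.

Section~\ref{sec:setup} defines gain and robustness. Section~\ref{sec:design} states the main theorem, its shift-invariant version and its prior-free version. Section~\ref{sec:asymptotics} gives the matching lower bound and the limiting trade-off. Section~\ref{sec:examples} makes the comparison with existing designs. Appendix~\ref{sec:proofs} contains the proofs.

\section{Setup}\label{sec:setup}

The sample size $n$ is even. The tuples $(Y_i(1),Y_i(0),X_i)$ are IID with square-integrable outcomes, $P$ is the law of $X_i$, and $X=(X_1,\dots,X_n)$. We code the assignment as $z\in\{-1,1\}^n$, with $z_i=1$ for treatment. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms. The letter $C$ denotes an absolute constant that may change from line to line.

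\begin{definition}
A \emph{design} $\pi$ is a measurable rule that gives, for each $X$, a law for $z$ with $\bbE[z\mid X]=0$. Given $X$, the vector $z$ is drawn independently of the potential outcomes.
\end{definition}

The IPW estimator is $\hat\tau_n=(2/n)\sum_i z_iY_i$, where $Y_i$ is the observed outcome. Let $\sigma_a^2(x)=\Var(Y_i(a)\mid X_i=x)$ and $\tau(x)=\bbE[Y_i(1)-Y_i(0)\mid X_i=x]$. Averaging the conditional variance formula of \citet[Lemma 1]{morrison2024} over $X$ and adding the variance of the conditional mean gives
\begin{equation}\label{eq:variance}
n\Var(\hat\tau_n)=2\bbE[\sigma_1^2(X_1)+\sigma_0^2(X_1)]+\Var(\tau(X_1))+V_n(\pi,g),
\qquad
V_n(\pi,g)=\frac1n\bbE\Bigl(\sum_{i=1}^n z_ig(X_i)\Bigr)^2.
\end{equation}
Only the \emph{excess variance} $V_n$ depends on the design. For independent coins it is $\bbE[g(X_1)^2]$, so the gain of $\pi$ is
\[
\Delta_n(\pi,g)=\bbE[g(X_1)^2]-V_n(\pi,g).
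\]

Now let $g$ be drawn from a prior, independently of $X$. The averages of $V_n$ and $\Delta_n$ depend on the prior only through the kernel $K(x,x')=\bbE[g(x)g(x')]$, and we write them as $V_n(\pi,K)$ and $\Delta_n(\pi,K)$. Oracle knowledge of $g$ is the case in which $K$ has rank one.

\begin{definition}
A \emph{model} is a pair $(P,K)$, where $P$ is any covariate distribution and $K$ is any measurable positive semidefinite kernel with $K(x,x)\le1$ for all $x$.
\end{definition}

We also write $K$ for the matrix with entries $K_{ij}=K(X_i,X_j)$. For $x\in[-1,1]^n$, put $\|x\|_K^2=x^\top Kx$ and
\begin{equation}\label{eq:Q}
Q(x)=\sum_iK_{ii}x_i^2-\|x\|_K^2=-\sum_{i\ne j}K_{ij}x_ix_j.
\end{equation}
Then $\Delta_n(\pi,K)=\bbE[Q(z)]/n$. The optimal gain is therefore
\[
\Delta_n^*(K)=\frac1n\bbE\max_{z\in\{-1,1\}^n}Q(z)\in[0,1].
\]
It is attained by the \emph{one-coin design}, which multiplies a maximizer of $Q$ by a random sign.

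\begin{definition}
Let $\lambda\ge1$. A design is \emph{$\lambda$-bounded} if $\Cov(z\mid X)\preceq\lambda\,\Id$ for every $X$. It is \emph{$\lambda$-sub-Gaussian} if, for every $X$,
\[
\bbE\bigl[e^{\ip{\theta}{z}}\mid X\bigr]\le e^{\lambda|\theta|^2/2}\quad\text{for all }\theta\in\bbR^n.
\]
\end{definition}

The second property implies the first. Independent coins have $\lambda=1$, matched pairs have $\lambda=2$, and a one-coin design has $\lambda=n$. Neither property refers to the model. Indeed,
\[
\hat\tau_n-\frac1n\sum_i\bigl(Y_i(1)-Y_i(0)\bigr)=\frac1n\sum_iz_i\bigl(Y_i(1)+Y_i(0)\bigr).
\]
Hence, for every fixed table of potential outcomes, a $\lambda$-bounded design has at most $\lambda$ times the variance of independent coins. If the design is $\lambda$-sub-Gaussian and the outcomes lie in $[-1,1]$, then $\hat\tau_n\pm\sqrt{8\lambda\log(2/\alpha)/n}$ covers the sample average effect with probability at least $1-\alpha$.

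\section{Design construction}\label{sec:design}

\subsection{Optimal robust correlation}

The $\lambda$-sub-Gaussian laws on $\{-1,1\}^n$ form a nonempty compact convex set. For each $X$, let $\pi_\lambda$ maximize $\bbE[Q(z)\mid X]$ over this set, with ties broken by the Euclidean norm of the probability vector. This design uses $K$ but not $P$. Our main result compares it with the unconstrained optimum.

\begin{theorem}\label{thm:main}
For every model $(P,K)$, every even $n$ and every $\lambda\ge1$,
\begin{align}
\Delta_n(\pi_\lambda,K)&\ge\Delta^*_{n/2}(K)-C\lambda^{-1/200},\quad\text{and}\label{eq:main1}\\
\Delta_n(\pi_\lambda,K)&\ge\tfrac12\Delta^*_n(K)-C\lambda^{-1/200}.\label{eq:main2}
\end{align}
\end{theorem}

The quantity $\Delta_{n/2}^*$ is the gain of a hybrid with two coins: split the units at random into halves, and run the one-coin design independently in each. That hybrid is $n/2$-bounded. By \eqref{eq:main1}, its gain can be matched to within $\eps$ by a design whose $\lambda$ depends on $\eps$ alone. In particular, if $\Delta_n^*-\Delta_{n/2}^*\to0$ along a sequence of models, then any $\lambda_n\to\infty$ gives the full optimal gain in the limit. We have not tried to optimize the exponent.

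Random sampling is essential. Consider the fixed matrix $K=\Id-z_0z_0^\top/n$, where $z_0$ is a sign vector. Then $Q(z)=\ip{z}{z_0}^2/n-1$. Its maximum is $n-1$, while every $\lambda$-bounded design has $\bbE[Q(z)]\le\lambda-1$.

The idea of the proof is to let the two halves cancel each other's weaknesses. By a minimax argument, it is enough to find one good assignment that is small in a given seminorm. A pigeonhole argument shows that many half-samples have good assignments that are close to one another in that seminorm. Two of these half-samples are nearly complementary, and we take the \emph{difference} of their assignments. This step is modeled on the partial coloring method of \citet{beck1981} and \citet{spencer1985}.

Two further steps are needed to keep the gain. First, the two assignments are no longer independent, so their cross term in $Q$ could erase what each has gained. This happens in the fixed-matrix example above. We prevent it by tilting the law of a half-sample at the population level, before the sample is drawn. Second, the half-samples overlap slightly. Since $K$ can have eigenvalues of order $n$, changing even a few signs can be costly. We show that random subsets are regular enough for the overlap to be moved onto other units at little cost.

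\subsection{Shift invariance}

Call a design \emph{balanced} if it always treats exactly $n/2$ units. For such designs $\hat\tau_n$ is the difference in means, and it does not change when a constant is added to all outcomes. The natural baseline is now complete randomization, whose excess variance we denote by $V_n^{\mathrm{CR}}(K)$. Let $V_n^{\mathrm{SIB}}(K)$ be the smallest excess variance of a balanced design. For rank-one $K$, it is attained by the shift-invariant Bernoulli design of \citet{morrison2024}.

\begin{theorem}\label{thm:balanced}
There is an absolute constant $C$ such that, for every model, every even $n$ and every $\lambda\ge C$, some balanced $\lambda$-sub-Gaussian design $\pi$ satisfies
\[
V_n(\pi,K)\le\tfrac12V_n^{\mathrm{CR}}(K)+\tfrac12V_n^{\mathrm{SIB}}(K)+C\lambda^{-1/800}.
\]
\end{theorem}

\subsection{Dependence on the prior}

A design may be chosen for reasons that involve no prior, such as a minimax criterion or a balancing heuristic. Because Theorem~\ref{thm:main} is uniform in $K$, it also covers this case.

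\begin{theorem}\label{thm:priorfree}
Fix $P$, an even $n$ and $\lambda\ge1$. For every design $\pi$ there is a $\lambda$-sub-Gaussian design $\pi'$, depending on $\pi$ and $P$, such that
\[
\Delta_n(\pi',g)\ge\tfrac12\Delta_n(\pi,g)-C\lambda^{-1/200}
\]
simultaneously for all measurable $g$ with $\sup_x|g(x)|\le1$.
\end{theorem}

By \eqref{eq:variance}, this is a statement about every outcome distribution with covariate law $P$ and $|g|\le1$. Up to the error term, $n\Var(\hat\tau_n)$ under $\pi'$ is at most the average of its values under $\pi$ and under independent coins.

\section{Asymptotic behavior}\label{sec:asymptotics}

One might suspect that the factor $1/2$ is an artifact of splitting the sample. The next result shows that it cannot be improved, even if robustness is required only for a single bounded index function and only on average over $X$.

\begin{theorem}\label{thm:sharp}
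For every $\eps>0$ there are $c>0$ and $n_0$ with the following property. For each even $n\ge n_0$, there are a finitely supported $P$, a prior on functions with $|g|\le1$ and $\int g\,dP=0$, and a covariate $s(x)\in\{-1,1\}$, such that $\Delta_n^*(K)\ge c$ and every design $\pi$ satisfies
\begin{equation}\label{eq:sharp}
\Delta_n(\pi,K)\le\Bigl(\frac12+\frac12\,\bbE\Bigl(\frac1n\sum_{i=1}^nz_is(X_i)\Bigr)^2+\eps\Bigr)\Delta_n^*(K).
\end{equation}
The same holds with $\Delta_n^*(K)$ replaced by the largest gain of a balanced design.
\end{theorem}

The expectation in \eqref{eq:sharp} equals $V_n(\pi,s)/n$. If it does not tend to zero, then $\hat\tau_n$ is not even mean-square consistent when the true index function is $s$. Since every $g$ in the prior has mean zero, complete randomization and independent coins have the same excess variance here. The factor $1/2$ is therefore sharp in each of Theorems~\ref{thm:main}, \ref{thm:balanced} and \ref{thm:priorfree}.

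In the example, half of the optimal gain comes from separating rare pairs of units that are strongly alike. The other half comes from many weak relations between units, and these can be exploited only by aligning treatment with $s$ across the whole sample. The constant $c$ is small, so the example concerns the ratio of gains and does not exhibit a large absolute loss.

We can now state the limiting trade-off.

\begin{theorem}\label{thm:frontier}
Let $1\le\lambda_n\le n$ satisfy $\lambda_n\to\infty$ and $\lambda_n/n\to t$ along even $n$. Then
\[
\inf_{(P_n,K_n)}\ \liminf_{n\to\infty}\ \sup_{\pi\ \lambda_n\text{-bounded}}\ \frac{\Delta_n(\pi,K_n)}{\Delta_n^*(K_n)}=\frac{1+t}{2},
\]
where the infimum is over all sequences of models with $\liminf_n\Delta_n^*(K_n)>0$.
\end{theorem}

The hybrids of \citet{morrison2024} have $\lambda_n\approx n^{1-\alpha}$, so $t=0$ for every $\alpha\in(0,1)$. The best guaranteed fraction is thus the same over that whole range of robustness levels, and it is already available with $\lambda_n$ growing arbitrarily slowly.

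\section{Comparison with existing designs}\label{sec:examples}

We use a linear model to show that Theorem~\ref{thm:main} follows neither from blocking nor from the Gram--Schmidt walk bound.

Call a design \emph{$b$-blocked} if, given $X$ and some auxiliary randomness, it partitions the units into blocks of size at most $b$ and gives the blocks independent mean-zero sign vectors. The hybrids above are $b$-blocked with $b=o(n)$, however their blocks are chosen. A stratified design that treats half of each stratum is a mixture of matched-pair designs, so it is $2$-blocked.

When $K$ has unit diagonal, the Gram--Schmidt walk with parameter $\phi\in(0,1]$ satisfies $\Cov(z\mid X)\preceq(\phi\,\Id+(1-\phi)K)^{-1}$ \citep{harshaw2024}. The largest gain that this bound certifies is
\[
\Delta_n^{\mathrm{GS}}=1-\frac1n\bbE\inf_{0<\phi\le1}\tr\bigl[K(\phi\,\Id+(1-\phi)K)^{-1}\bigr].
\]

\begin{proposition}\label{prop:compare}
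Let $P$ be uniform on $\{-1,1\}^d$ and let $K(x,x')=\ip{x}{x'}/d$.

\noindent\textnormal{(a)} If $d/n\to\gamma\in(0,1)$, then $\liminf\Delta_n^*\ge1-\gamma$, but $\limsup\Delta_n(\pi_n,K)\le0$ for any $b_n$-blocked designs $\pi_n$ with $b_n=o(n)$.

\noindent\textnormal{(b)} If $d\ge n$, then $\Delta_n^*\ge\frac1{10}\sqrt{n/d}$, but $\Delta_n^{\mathrm{GS}}\le n/d$.
\end{proposition}

So small blocks can lose the entire gain. When $d/n$ is a large constant, the Gram--Schmidt bound certifies only a small fraction of it. Part (b) concerns that bound, and the algorithm itself may do better. Whether some polynomial-time procedure can turn a given design into a robust one with the guarantee of Theorem~\ref{thm:priorfree} remains open.

\begin{thebibliography}{99}\small

\bibitem[Austin(2018)]{austin2018} T. Austin. Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128, 2018.

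\bibitem[Azriel et al.(2026)]{azriel2026} D. Azriel, A. M. Krieger and A. Kapelner. Optimal designs with robust inference for binary treatment effects. arXiv:2607.05768, 2026.

\bibitem[Bai(2022)]{bai2022} Y. Bai. Optimality of matched-pair designs in randomized controlled trials. \emph{Amer. Econ. Rev.}, 112, 2022.

\bibitem[Banerjee et al.(2020)]{banerjee2020} A. Banerjee, S. Chassang, S. Montero and E. Snowberg. A theory of experimenters: robustness, randomization, and balance. \emph{Amer. Econ. Rev.}, 110, 2020.

\bibitem[Beck(1981)]{beck1981} J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1, 1981.

\bibitem[Borell(1982)]{borell1982} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180, 1982.

\bibitem[Chatterjee(2005)]{chatterjee2005} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.

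\bibitem[Chatterjee(2014)]{chatterjee2014} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem[Chen et al.(2018)]{chen2018} W.-K. Chen, M. Handschy and G. Lerman. On the energy landscape of the mixed even $p$-spin model. \emph{Probab. Theory Related Fields}, 171, 2018.

\bibitem[Cytrynbaum(2023)]{cytrynbaum2023} M. Cytrynbaum. Optimal stratification of survey experiments. arXiv:2111.08157, 2023.

\bibitem[Cytrynbaum(2026)]{cytrynbaum2026} M. Cytrynbaum. The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057, 2026.

\bibitem[Dadush et al.(2019)]{dadush2019} D. Dadush, S. Garg, S. Lovett and A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. \emph{Theory of Computing}, 15, 2019.

\bibitem[Efron(1971)]{efron1971} B. Efron. Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58, 1971.

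\bibitem[Eldan(2020)]{eldan2020} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem[Harshaw et al.(2024)]{harshaw2024} C. Harshaw, F. S\"avje, D. A. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.}, 119, 2024.

\bibitem[Joag-Dev and Proschan(1983)]{joagdev1983} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11, 1983.

\bibitem[Kallus(2018)]{kallus2018} N. Kallus. Optimal a priori balance in the design of controlled experiments. \emph{J. R. Stat. Soc. B}, 80, 2018.

\bibitem[Kallus(2021)]{kallus2021} N. Kallus. On the optimality of randomization in experimental design: how to randomize for minimax variance and design-based inference. \emph{J. R. Stat. Soc. B}, 83, 2021.

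\bibitem[Kapelner et al.(2021)]{kapelner2021} A. Kapelner, A. M. Krieger, M. Sklar, U. Shalit and D. Azriel. Harmonizing optimized designs with classic randomization in experiments. \emph{Amer. Statist.}, 75, 2021.

\bibitem[Kasy(2016)]{kasy2016} M. Kasy. Why experimenters might not always want to randomize, and what they could do instead. \emph{Political Analysis}, 24, 2016.

\bibitem[Krieger et al.(2019)]{krieger2019} A. M. Krieger, D. Azriel and A. Kapelner. Nearly random designs with greatly improved balance. \emph{Biometrika}, 106, 2019.

\bibitem[Marton(1996)]{marton1996} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.}, 24, 1996.

\bibitem[Morrison and Owen(2024)]{morrison2024} T. Morrison and A. B. Owen. Optimal correlation for Bernoulli trials with covariates. arXiv:2412.03827, 2024.

\bibitem[Mossel et al.(2006)]{mossel2006} E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.}, 154, 2006.

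\bibitem[Pisier(1986)]{pisier1986} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

\bibitem[Spencer(1985)]{spencer1985} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.

\bibitem[Talagrand(1990)]{talagrand1990} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108, 1990.

\bibitem[Wang and Li(2022)]{wang2022} Y. Wang and X. Li. Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.}, 50, 2022.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $G$ and $G'$ are independent standard Gaussian vectors. The \emph{dual ball} of a seminorm $\Phi$ on $\bbR^m$ is the compact convex set $\cW=\{w:\ip wx\le\Phi(x)\text{ for all }x\}$, so that $\Phi(x)=\max_{w\in\cW}\ip wx$. We use the following known facts.

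\begin{itemize}
\item[(F1)] \citep{marton1996}. If $\mu$ is a product measure on $\{0,1\}^N$ and $\nu$ is any law there, then some coupling of the two has expected Hamming distance at most $\sqrt{N\,\KL(\nu\|\mu)/2}$.

\item[(F2)] (Reverse hypercontractivity; \citealp{borell1982,mossel2006}). Let $\chi$ be uniform on $\{-1,1\}^m$. Obtain $\bar\chi$ by flipping each coordinate independently with probability $\eta\in(0,1/2)$. For $F,\bar F$ with values in $[0,1]$,
\[
\bbE[F(\chi)\bar F(\bar\chi)]\ge\bigl(\bbE[F^{2\eta}]\,\bbE[\bar F^{2\eta}]\bigr)^{1/(2\eta)}\ge(\bbE F\cdot\bbE\bar F)^{1/(2\eta)}.
\]

\item[(F3)] (Contraction). Let $\xi_i\in[-1,1]$ be independent with mean zero, and let $f$ be $1$-Lipschitz. For any bounded set of pairs $(w,a)\in\bbR^m\times\bbR$,
\[
\bbE\sup_{(w,a)}\Bigl\{\sum_i\xi_if(w_i)-a\Bigr\}\le\bbE\sup_{(w,a)}\bigl\{2\ip Gw-a\bigr\}.
\]
Indeed, $\xi_i$ is dominated by $2G_i$ in convex order, and one then applies the Sudakov--Fernique inequality for Gaussian processes with equal means \citep[see][]{chatterjee2005}.

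\item[(F4)] (Maurey--Pisier; \citealp{pisier1986}). If $H:\bbR^m\to\bbR^m$ is Lipschitz with Jacobian $H'$ and $\bbE H(G)=0$, then $\bbE\Phi(H(G))\le\frac\pi2\bbE\Phi(H'(G)G')$ for every seminorm $\Phi$.

\item[(F5)] If $M$ has operator norm at most one, then $\bbE\Phi(MG)\le\bbE\Phi(G)$. If $\mathcal B$ is a symmetric Borel set, then $\bbP(G\in x+\mathcal B)\ge e^{-|x|^2/2}\bbP(G\in\mathcal B)$. Both follow from Jensen's inequality.
\end{itemize}

We begin with three lemmas. The first controls the cross term between the two halves. It is an elementary relative of the low-entropy decompositions of \citet{austin2018} and \citet{eldan2020}.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a law on a finite set, let $S$ be a vector-valued function on that set with $|S|^2\le n$, and let $\kappa>0$. There is a law $\nu$ with $\KL(\nu\|\mu)\le n/(2\kappa)$ such that independent copies $S,S'$ under $\nu$ satisfy, for all $\eps>0$,
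\[
\bbP\bigl(\ip{S}{S'}<-2\eps n\bigr)\le2e^{-\eps^2n/(2\kappa)}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda(h)=\log\bbE_\mu e^{\ip hS}$. Since $\Lambda(h)\le\sqrt n|h|$, the function $\Lambda(h)-\kappa|h|^2/2$ has a maximizer $h$. Put $d\nu=e^{\ip hS-\Lambda(h)}d\mu$. The first-order condition gives $\bar S:=\bbE_\nu S=\kappa h$. Comparison with the value at $0$ gives $\Lambda(h)\ge\kappa|h|^2/2$, so
\[
\KL(\nu\|\mu)=\kappa|h|^2-\Lambda(h)\le\frac{|\bar S|^2}{2\kappa}\le\frac n{2\kappa}.
\]
Comparison with the value at $h+\theta$ gives
\[
\log\bbE_\nu e^{\ip{\theta}{S-\bar S}}=\Lambda(h+\theta)-\Lambda(h)-\kappa\ip h\theta\le\kappa|\theta|^2/2.
\]
Now write $\ip S{S'}=|\bar S|^2+\ip{\bar S}{S'-\bar S}+\ip{S-\bar S}{S'}$. By Chernoff's bound, each of the last two terms is below $-\eps n$ with probability at most $e^{-\eps^2n/(2\kappa)}$.
\end{proof}

The second lemma says that a random subset takes its fair share of every vector in a dual ball. The use of contraction for this purpose goes back to \citet{talagrand1990}. Let $f_T$ be the Huber function, equal to $t^2/(2T)$ for $|t|\le T$ and to $|t|-T/2$ otherwise. It is $1$-Lipschitz, and
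\begin{equation}\label{eq:huber}
0\le|t|-f_T(t)\le T/2.
\end{equation}

\begin{lemma}\label{lem:regular}
Let $K$ be an $m\times m$ positive semidefinite matrix with $K_{ii}\le1$. Let $0<\delta<1$ and $T=\delta^{-6}$. Let $\|\cdot\|$ be a seminorm with $\bbE\|G\|\le\delta m$, and let $\cW$ be the dual ball of $\Phi(x)=\sqrt m\|x\|_K+\|x\|$. If $\xi_i\in[-1,1]$ are independent with mean zero, then
\[
\bbE\sup_{w\in\cW}\Bigl\{\sum_i\xi_if_T(w_i)-\delta|w|_1\Bigr\}\le20\,\delta m.
\]
\end{lemma}

\begin{proof}
The elements of $\cW$ are the sums $w=w'+w''$, where $w'=\sqrt mK^{1/2}u$ with $|u|\le1$ and $w''$ is in the dual ball of $\|\cdot\|$. The suprema below are over such pairs. Let $\Pi$ be the projection onto the eigenvectors of $K$ with eigenvalue above $\delta^{-4}$. Then $\Pi\preceq\delta^4K$, so $\Pi_{ii}\le\delta^4$. The vector $\hat w=\Pi w'+w''$ satisfies $|w-\hat w|^2\le\delta^{-4}m$.

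The derivative $f_T'$ is $1/T$-Lipschitz and $f_T'(t)^2\le|t|/T$. Hence
\[
|f_T(t)-f_T(\hat t)|\le\sqrt{|t|/T}\,|t-\hat t|+\frac{(t-\hat t)^2}{2T}\le\frac\delta2|t|+\frac{(t-\hat t)^2}{\delta T}.
\]
Summing gives $\sum_i|f_T(w_i)-f_T(\hat w_i)|\le\frac\delta2|w|_1+\delta m$. By (F3), the expectation in the lemma is at most
\begin{equation}\label{eq:afterF3}
\delta m+\bbE\sup\Bigl\{2\ip G{\hat w}-\frac\delta2|w|_1\Bigr\}.
\end{equation}

We have $\ip G{\hat w}=\ip{\Pi G}w+\ip{(\Id-\Pi)G}{w''}$. Define $H=H(G)$ by $H_i=\sgn((\Pi G)_i)\,(|(\Pi G)_i|-\delta/4)_+$. Then $\ip{\Pi G}w\le\ip Hw+\frac\delta4|w|_1$. So the supremum in \eqref{eq:afterF3} is at most $2\Phi(H)+2\|(\Id-\Pi)G\|$. The second term has mean at most $2\delta m$ by (F5).

The map $H$ is odd and Lipschitz. Its Jacobian is almost everywhere $D\Pi$, where $D$ is diagonal with $D_{ii}=\one\{|(\Pi G)_i|>\delta/4\}$. By (F5), $\bbE\|D\Pi G'\|\le\delta m$. By Chebyshev's inequality,
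\[
\bbE\|D\Pi G'\|_K^2=\bbE\tr(DKD\,\Pi)\le\bbE\tr(DKD)\le\sum_i\frac{16\,\Pi_{ii}}{\delta^2}\le16\delta^2m.
\]
Thus $\bbE\Phi(D\Pi G')\le5\delta m$, and (F4) gives $2\bbE\Phi(H)\le5\pi\delta m$. The total is $(3+5\pi)\delta m\le20\delta m$.
\end{proof}

The third lemma turns inequalities of this kind into a way of moving weight from one set of units to another.

\begin{lemma}\label{lem:exchange}
Let $\Phi$ be a seminorm with dual ball $\cW$, and let $a_i,b_i\ge0$. Suppose that $\sum_ia_i|w_i|\le\sum_ib_i|w_i|+r$ for all $w\in\cW$. Then for every vector $e$ with $|e_i|\le a_i$ there is a vector $u$ with $|u_i|\le b_i$ and $\Phi(e-u)\le r$.
\end{lemma}

\begin{proof}
By the minimax theorem, $\min_u\max_w\ip w{e-u}=\max_w\{\ip we-\sum_ib_i|w_i|\}\le r$.
\end{proof}

The core of the argument concerns sampling from a large fixed population. Let $K$ be an $N\times N$ positive semidefinite matrix with $K_{ii}\le1$, and define $Q$ by \eqref{eq:Q}. A vector indexed by $A\subseteq\{1,\dots,N\}$ is extended by zeros. Let $Q^*(A)$ be the maximum of $Q$ over $\{-1,1\}^A$. Let $Q_\lambda(A)$ be the maximum of $\bbE Q(z)$ over $\lambda$-sub-Gaussian laws on $\{-1,1\}^A$. Independent coins show that $0\le Q_\lambda(A)\le Q^*(A)\le|A|$.

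\begin{proposition}\label{prop:population}
There are absolute constants $\eps_0>0$ and $C$ with the following property. Let $0<\eps\le\eps_0$, $\eta=\eps^7$ and $n=2\eta N$, and suppose that $\min(n,\lambda)\ge\eps^{-200}$. Let $A$ and $I$ be random sets that contain each index independently with probabilities $\eta$ and $2\eta$, respectively. Then
\[
\bbE\,Q_\lambda(I)\ge2\,\bbE\,Q^*(A)-C\eps n.
\]
\end{proposition}

\begin{proof}
Put $q=\bbE Q^*(A)\le n/2$ and
\[
T_1=\eta^{-12},\qquad T_2=\eps^{-6},\qquad\kappa=\eta^{-26},\qquad\beta=\frac{\eps^2}{4\kappa}=\frac{\eps^{184}}4,\qquad R^2=\frac2{\eta\beta}=8\eps^{-191}.
\]
We take $\eps_0$ small enough for the numerical inequalities below. For each set $A$, fix a maximizer $y(A)\in\{-1,1\}^A$ of $Q$, and put $S(A)=K^{1/2}y(A)$. Then
\begin{equation}\label{eq:Qstar}
Q^*(A)=\sum_{i\in A}K_{ii}-|S(A)|^2,\qquad\text{and so}\qquad|S(A)|^2\le|A|.
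\end{equation}

\emph{Step 1: tilting the law of a half-sample.}
Let $\mu$ be the law of $A$, and let $\cW_1$ be the dual ball of $\sqrt N\|\cdot\|_K$. Call a set $A$ \emph{regular} if $|A|\le n$ and, for all $w\in\cW_1$,
\begin{align}
\Bigl|\sum_{i=1}^N(\one_A(i)-\eta)f_{T_1}(w_i)\Bigr|&\le\eta^2|w|_1+200\,\eta^2N/\eps,\label{eq:rega}\\
\eta|w|_1&\le\sum_{i\in A}|w_i|+200\,N/\eps.\label{eq:regb}
\end{align}
Apply Lemma~\ref{lem:regular} with $\delta=\eta^2$, the zero seminorm and $\xi=\pm(\one_A-\eta)$. The supremum there is nonnegative, so Markov's inequality shows that \eqref{eq:rega} fails with probability at most $\eps/5$. By (F3),
\[
\bbE\sup_{w\in\cW_1}\sum_i(\eta-\one_A(i))|w_i|\le2\sqrt N\,\bbE\|G\|_K\le2N,
\]
so \eqref{eq:regb} fails with probability at most $\eps/100$. The size $|A|$ has mean $n/2$ and variance at most $n/2$. Hence $\bbP(|A|>n)\le2/n$ and $\bbE(|A|-n)_+\le1$. In all, $A$ is regular with probability at least $1-\eps/4$.

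Next, $\bbP(Q^*(A)\ge q-\eps n)\ge3\eps/4$. This is trivial if $q\le\eps n$. Otherwise, take expectations in
\[
Q^*(A)\le q-\eps n+n\,\one\{Q^*(A)\ge q-\eps n\}+(|A|-n)_+.
\]
So the family $\mathcal G$ of regular sets with $Q^*(A)\ge q-\eps n$ has $\mu(\mathcal G)\ge\eps/2$. Apply Lemma~\ref{lem:tilt} to $S$ and $\mu(\cdot\mid\mathcal G)$. It gives a law $\nu$ on $\mathcal G$ with
\[
\KL(\nu\|\mu)\le\frac n{2\kappa}+\log\frac2\eps\le\frac n\kappa.
\]
By (F1) there is a random pair $\omega=(A,\tilde A)$ with $A\sim\mu$, $\tilde A\sim\nu$ and
\[
\bbE|A\triangle\tilde A|\le\frac n{2\sqrt{\eta\kappa}}\le\frac{\eps^2n}{T_1}.
\]
Call $\omega$ \emph{usable} if $A$ is regular and $|A\triangle\tilde A|\le\eps n/T_1$. This has probability at least $1-2\eps$.

\emph{Step 2: moving the assignment from $\tilde A$ to $A$.}
Let $\omega$ be usable. Both $A$ and $\tilde A$ are then regular. Subtract their versions of \eqref{eq:rega}, bound $|w|_1$ by \eqref{eq:regb} for $A$, and use \eqref{eq:huber}. Since $\eta N=n/2$, we obtain
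\[
\sum_{i\in\tilde A\setminus A}|w_i|\le\sum_{i\in A\setminus\tilde A}|w_i|+2\eta\sum_{i\in A}|w_i|+\frac{Cn}\eps\qquad\text{for all }w\in\cW_1.
\]
Let $e$ be the restriction of $y(\tilde A)$ to $\tilde A\setminus A$. Lemma~\ref{lem:exchange} gives $u$ with $|u_i|\le\one_{A\setminus\tilde A}(i)+2\eta\one_A(i)$ and
\[
\|e-u\|_K\le\frac{Cn}{\eps\sqrt N}=\frac{C\sqrt{2\eta n}}\eps\le C\eps\sqrt n.
\]
Fix such a $u$ and set $x(\omega)=(y(\tilde A)-e+u)/(1+2\eta)$. Since $\|y(\tilde A)\|_K\le\sqrt n$,
\begin{equation}\label{eq:xomega}
x(\omega)\in[-1,1]^A,\qquad\|x(\omega)-y(\tilde A)\|_K\le C\eps\sqrt n,\qquad|x(\omega)_i|\ge1-\eps\ \text{ for }i\in A\cap\tilde A.
\end{equation}

\emph{Step 3: building the sample from two halves.}
Let $\omega'=(B,\tilde B)$ be an independent copy of $\omega$. Form $I$ from $A\cup B$ by adding each remaining index independently with probability $\eta^2/(1-\eta)^2$. Each index then lies in $I$ independently with probability $2\eta$, as required.

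Given $I$, its elements behave independently. Each lies in both of $A,B$ with probability $\eta/2$, in neither with probability $\eta/2$, in $A$ alone with probability $(1-\eta)/2$, and in $B$ alone with probability $(1-\eta)/2$. Define $\chi_i=2\one_A(i)-1$ and $\chi_i'=2\one_B(i)-1$ for $i\in I$. Given $I$, the pair $(\chi,-\chi')$ has the law in (F2). Given $(I,A,B)$, the sets $\tilde A$ and $\tilde B$ are independent, and they are drawn from $A$ and $B$ by the same Markov kernel.

Call $(\omega,\omega')$ \emph{bad} if $\ip{S(\tilde A)}{S(\tilde B)}<-2\eps n$ or $|A\cap B|>\eta n$. The size $|A\cap B|$ is binomial with mean $\eta n/2$. By Lemma~\ref{lem:tilt} and Chernoff's bound,
\[
\bbP(\text{bad})\le2e^{-2\beta n}+e^{-\eta n/6}\le3e^{-2\beta n}.
\]
Call $I$ \emph{typical} if
\[
n/2\le|I|\le2n,\qquad\bbP(\omega\text{ usable}\mid I)\ge1/2,\qquad\bbP(\text{bad}\mid I)\le e^{-\beta n}.
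\]
By the inequalities of Chebyshev and Markov, $I$ is atypical with probability at most $4/n+4\eps+3e^{-\beta n}\le5\eps$.

\emph{Step 4: cancellation in a given seminorm.}
Fix a typical $I$, and put $m=|I|$. We claim that there is an absolute constant $C_0$ such that, for every seminorm $\|\cdot\|$ on $\bbR^I$ with $\bbE\|G\|\le1$, some $x\in[-1,1]^I$ satisfies
\begin{equation}\label{eq:claim}
Q(x)\ge2q-C_0\eps n\qquad\text{and}\qquad\|x\|\le C_0R.
\end{equation}

Let $\cW$ be the dual ball of $\Phi(x)=\sqrt m\|x\|_K+\eps m\|x\|$ on $\bbR^I$. By Lemma~\ref{lem:regular} with $\delta=\eps$, the inequality
\begin{equation}\label{eq:regc}
\sum_{i\in I}\chi_if_{T_2}(w_i)\le\eps|w|_1+80\eps m\qquad\text{for all }w\in\cW
\end{equation}
holds with probability at least $3/4$ given $I$. So the set $\cE_0$ of usable $\omega$ that satisfy \eqref{eq:regc} has conditional probability at least $1/4$.

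For each $\omega\in\cE_0$ we have $|x(\omega)|^2\le n$. Since $\bbP(\|G\|\le2)\ge1/2$, (F5) gives
\[
\bbP_G\bigl(\|RG-x(\omega)\|\le2R\bigr)\ge\tfrac12e^{-n/(2R^2)}.
\]
By Fubini's theorem, there is a point $c\in\bbR^I$ for which $\cE=\{\omega\in\cE_0:\|c-x(\omega)\|\le2R\}$ satisfies
\[
\bbP(\omega\in\cE\mid I)\ge\tfrac18e^{-n/(2R^2)}\ge e^{-n/R^2}.
\]
Apply (F2) to $F(\chi)=\bbP(\omega\in\cE\mid I,\chi)$ and $\bar F(\chi)=F(-\chi)$. This gives
\[
\bbP(\omega\in\cE,\ \omega'\in\cE\mid I)\ge e^{-n/(\eta R^2)}=e^{-\beta n/2}>\bbP(\text{bad}\mid I).
\]
We may therefore fix $\omega,\omega'\in\cE$ that do not form a bad pair. Put $v=x(\omega)-x(\omega')$, so that $\|v\|\le4R$.

The entries of $v$ can leave $[-1,1]$ only on $O_2=A\cap B$, and they vanish on $O_0=I\setminus(A\cup B)$. We have $(\chi+\chi')/2=\one_{O_2}-\one_{O_0}$ and $T_2|O_2|/2\le\eps n/2\le\eps m$. Averaging \eqref{eq:regc} for $\chi$ and $\chi'$ and using \eqref{eq:huber} gives
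\[
\sum_{i\in O_2}|w_i|\le\sum_{i\in O_0}|w_i|+\eps|w|_1+81\eps m\qquad\text{for all }w\in\cW.
\]
Now let $e_i=\sgn(v_i)(|v_i|-1)_+$, so that $|e_i|\le\one_{O_2}(i)$. Lemma~\ref{lem:exchange} gives $u\in\bbR^I$ with
\[
|u_i|\le\one_{O_0}(i)+\eps,\qquad\|e-u\|_K\le81\eps\sqrt m,\qquad\|e-u\|\le81.
\]
Set $x=(v-e+u)/(1+\eps)$. Then $x\in[-1,1]^I$ and $\|x\|\le4R+81$.

It remains to bound $Q(x)$. By \eqref{eq:xomega}, $\|x\|_K\le|S(\tilde A)-S(\tilde B)|+C\eps\sqrt n$. Both $S(\tilde A)$ and $S(\tilde B)$ have length at most $\sqrt n$, and the pair is not bad. Hence
\[
\|x\|_K^2\le|S(\tilde A)|^2+|S(\tilde B)|^2+C\eps n.
\]
We also have $|x_i|\ge1-3\eps$ on the disjoint sets $(A\cap\tilde A)\setminus O_2$ and $(B\cap\tilde B)\setminus O_2$. These omit at most $2\eps n$ elements of $\tilde A$ and of $\tilde B$, respectively. Therefore
\[
\sum_iK_{ii}x_i^2\ge\sum_{i\in\tilde A}K_{ii}+\sum_{i\in\tilde B}K_{ii}-C\eps n.
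\]
By \eqref{eq:Qstar}, $Q(x)\ge Q^*(\tilde A)+Q^*(\tilde B)-C\eps n$. Since $\tilde A,\tilde B\in\mathcal G$, this proves \eqref{eq:claim}.

\emph{Step 5: from seminorms to a design.}
This step follows the minimax argument of \citet{dadush2019}. Keep $I$ typical, and let $\mathcal X$ be the compact set of $x\in[-1,1]^I$ with $Q(x)\ge2q-C_0\eps n$. For a law $\rho$ on the unit sphere of $\bbR^I$, consider the Orlicz seminorm
\[
\|x\|_\rho=\inf\Bigl\{t>0:\int e^{\ip\theta x^2/t^2}\rho(d\theta)\le2\Bigr\}.
\]
Let $U=\int e^{\ip\theta G^2/4}\rho(d\theta)$, so that $U\ge1$ and $\bbE U=\sqrt2$. Jensen's inequality gives $\int e^{\ip\theta G^2/(4U)}\rho(d\theta)\le U^{1/U}<2$. Thus $\|G\|_\rho\le2\sqrt U$ and $\bbE\|G\|_\rho\le3$.

Put $t_0=3C_0R$. By Step 4, for every $\rho$ there is $x\in\mathcal X$ with $\int e^{\ip\theta x^2/t_0^2}\rho(d\theta)\le2$. The minimax theorem for continuous games on compact sets now gives a random $x\in\mathcal X$ with $\bbE e^{\ip\theta x^2/t_0^2}\le2$ for every unit vector $\theta$. Since $Q$ is even, we may take $x$ to be symmetric. Then $\bbE\ip\theta x^{2k}\le k!\,t_0^{2k}$ for unit $\theta$, and the odd moments vanish. Using $(2k)!\ge2^k(k!)^2$, we get $\bbE e^{\ip\theta x}\le e^{t_0^2|\theta|^2/2}$ for all $\theta$.

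Given $x$, draw independent signs $z_i$ with means $x_i$. By Hoeffding's lemma, $z$ is $(t_0^2+1)$-sub-Gaussian, and $t_0^2+1\le C\eps^{-191}\le\lambda$. Since $Q$ is multilinear, $\bbE Q(z)=\bbE Q(x)$. So $Q_\lambda(I)\ge2q-C_0\eps n$ for every typical $I$. Finally, $Q_\lambda\ge0$, $2q\le n$, and $I$ is typical with probability at least $1-5\eps$. The proposition follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For IID covariates, let $\Gamma_m=\bbE Q^*(\{1,\dots,m\})$ and $\gamma_m=\bbE Q_\lambda(\{1,\dots,m\})$. Then $\Delta_m^*=\Gamma_m/m$ and $\Delta_n(\pi_\lambda,K)=\gamma_n/n$.

Let $(a_m)$ be either sequence, so that $0\le a_m\le m$. Giving a new unit an independent coin shows that $a_m\le a_{m+1}$. Restricting an optimal law to a uniformly random set of $k$ units shows that
\begin{equation}\label{eq:restrict}
a_k\ge\frac{k(k-1)}{m(m-1)}\,a_m\qquad(1\le k\le m,\ m\ge2).
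\end{equation}
Both operations preserve $\lambda$-sub-Gaussianity. Taking $k=m-1$ gives $0\le a_m-a_{m-1}\le2$.

If $\lambda\ge n$, the one-coin design is $\lambda$-sub-Gaussian. Also $\Gamma_n\ge2\Gamma_{n/2}$, by the two-coin hybrid. So both claims hold in this case.

Suppose that $\lambda<n$, and define $\eps$ by $1/\eps=\lfloor\lambda^{1/200}\rfloor$. If $\eps>\eps_0$, both claims hold for large $C$, because $\gamma_n\ge0$ and optimal gains are at most one. Otherwise, let $N=n/(2\eps^7)$, which is an integer. Apply Proposition~\ref{prop:population} to the kernel matrix of $N$ IID covariates, and average over them. This gives
\[
\bbE\gamma_{|I|}\ge2\,\bbE\Gamma_{|A|}-C\eps n.
\]
The sizes $|I|$ and $|A|$ have means $n$ and $n/2$, and variances at most $n$. Both sequences are $2$-Lipschitz, so $\gamma_n\ge2\Gamma_{n/2}-C\eps n-6\sqrt n$. Dividing by $n$ gives \eqref{eq:main1}. By \eqref{eq:restrict},
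\[
\Delta_{n/2}^*\ge\frac{n-2}{2(n-1)}\Delta_n^*\ge\frac12\Delta_n^*-\frac1n,
\]
which gives \eqref{eq:main2}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:balanced}]
If $\lambda\ge n$, the best balanced one-coin design suffices. So suppose that $\lambda<n$, and put $\lambda_0=\lambda^{1/4}$. Define the centered kernel
\[
\bar K(x,x')=K(x,x')-\bbE K(x,X_1)-\bbE K(X_1,x')+\bbE K(X_1,X_2).
\]
It is positive semidefinite, its diagonal is at most $4$, and $\bbE\bar K(X_1,X_2)=0$. Balanced vectors satisfy $\|z\|_{\bar K}=\|z\|_K$. Hence $V_n^{\mathrm{CR}}=\bbE\bar K(X_1,X_1)$, and the optimal gain for $\bar K$ is at least $V_n^{\mathrm{CR}}-V_n^{\mathrm{SIB}}$. Theorem~\ref{thm:main} for $\bar K/4$ gives a $\lambda_0$-sub-Gaussian $z$, which we may symmetrize, with
\[
\frac1n\bbE\|z\|_{\bar K}^2\le\frac12V_n^{\mathrm{CR}}+\frac12V_n^{\mathrm{SIB}}+C\lambda^{-1/800}.
\]

Let $b=\sum_iz_i$. If $b=0$, put $z'=z$. Otherwise, let $M$ be the larger arm, and obtain $z'$ by flipping a uniformly random set $F\subseteq M$ of size $|b|/2$. Then $z'$ is balanced and symmetric. With $p=|F|/|M|\le|b|/n$,
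\begin{equation}\label{eq:flip}
z'-z=-p\bigl(\sgn(b)\one+z\bigr)-2\sgn(b)(\one_F-p\one_M).
\end{equation}

Given $X$, sub-Gaussianity yields $\bbE b^4\le C\lambda_0^2n^2$. Expanding in eigenvectors of $\bar K$ and using Minkowski's inequality also yields $\bbE\|z\|_{\bar K}^4\le C\lambda_0^2n^2$. Moreover $\bbE\|\one\|_{\bar K}^2\le4n$. So the first term of \eqref{eq:flip} has expected squared $\bar K$-norm at most $C\lambda_0^2$. Given $(X,z)$, the vector $\one_F$ has mean $p\one_M$ and covariance at most $2p\,\Id$. So the second term has expected squared $\bar K$-norm at most $Cn\,\bbE p\le C\sqrt{\lambda_0n}$. Since $\lambda_0\le n^{1/4}$, we get $\bbE\|z'-z\|_{\bar K}^2\le Cn^{5/8}$. Therefore
\[
\frac1n\bbE\|z'\|_K^2=\frac1n\bbE\|z'\|_{\bar K}^2\le\frac1n\bbE\|z\|_{\bar K}^2+Cn^{-3/16},
\]
which gives the stated variance bound.

Finally, fix $X$ and a unit vector $\theta$. The inner product of $\theta$ with the first term of \eqref{eq:flip} is at most $2|b|/\sqrt n$ in absolute value. Given $z$, the entries of $\one_F$ are negatively associated \citep{joagdev1983}. Hoeffding's bound therefore applies separately to the positive and negative parts of $\theta$, and the inner product with the second term has sub-Gaussian norm at most $C$. So the symmetric variable $\ip\theta{z'}$ has sub-Gaussian norm at most $C\sqrt{\lambda_0}$. Thus $z'$ is $C\lambda^{1/4}$-sub-Gaussian, and $C\lambda^{1/4}\le\lambda$ once $\lambda$ exceeds an absolute constant.
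\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:priorfree}]
Identify designs that agree for $P^n$-almost every $X$. The $\lambda$-sub-Gaussian designs then form a bounded, closed and convex subset $\mathcal D$ of $L^2(P^n;\bbR^{2^n})$, so $\mathcal D$ is weakly compact. For bounded $g$, the map $\pi'\mapsto\Delta_n(\pi',g)$ is affine and weakly continuous. By the finite intersection property, it suffices to treat finitely many functions $g_1,\dots,g_k$.

For a probability vector $p$, put $K_p(x,x')=\sum_jp_jg_j(x)g_j(x')$. Then $(P,K_p)$ is a model. By the minimax theorem,
\[
\max_{\pi'\in\mathcal D}\min_j\bigl\{\Delta_n(\pi',g_j)-\tfrac12\Delta_n(\pi,g_j)\bigr\}
=\min_p\max_{\pi'\in\mathcal D}\bigl\{\Delta_n(\pi',K_p)-\tfrac12\Delta_n(\pi,K_p)\bigr\}.
\]
Since $\Delta_n(\pi,K_p)\le\Delta_n^*(K_p)$, the right side is at least $-C\lambda^{-1/200}$ by \eqref{eq:main2}.
\end{proof}

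\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
Fix an integer $k\ge6$, and put $J=k^4$ and $M=kn$. A covariate vector consists of a sign $s$ and, for each factor $r=1,\dots,J$, a cell $c_r\in\{1,\dots,M\}$ and a label $\ell_r\in\{1,\dots,J\}$. Under $P$ these are all independent and uniform. Let $\beta_{r,c,\ell}$ be independent uniform signs, let $\bar\beta_{r,c}$ be their average over $\ell$, and take the prior
\[
g(x)=\frac s{2J}\sum_{r=1}^J\bigl(\beta_{r,c_r,\ell_r}-\bar\beta_{r,c_r}\bigr).
\]
Then $|g|\le1$, $\int g\,dP=0$, and
\[
K(x,x')=\frac{ss'}{4J^2}\sum_{r=1}^J\one\{c_r=c_r'\}\Bigl(\one\{\ell_r=\ell_r'\}-\frac1J\Bigr).
\]
Say that units $i\ne j$ are \emph{linked in factor $r$} if they share both the cell and the label there. With $t_i=s_iz_i$, we have $4J^2Q(z)=W(t)/J-L(t)$, where
\[
W(t)=\sum_r\sum_{i\ne j}t_it_j\one\{c_{ir}=c_{jr}\},\qquad L(t)=\sum_r\sum_{i\ne j}t_it_j\one\{i,j\text{ linked in }r\}.
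\]

\emph{Upper bound for every design.}
Counting links gives $\bbE\max_t|L(t)|\le Jn^2/(MJ)=n/k$. Let $W_2(t)$ be the part of $W(t)$ that comes from cells containing exactly two units. Counting ordered triples in a common cell gives
\[
\bbE\max_t|W(t)-W_2(t)|\le Jn^3/M^2=Jn/k^2.
\]
For a fixed sign vector $t$,
\[
\bbE W_2(t)=\frac JM\Bigl(1-\frac1M\Bigr)^{n-2}\Bigl(\Bigl(\sum_it_i\Bigr)^2-n\Bigr)\le\frac JM\Bigl(\sum_it_i\Bigr)^2.
\]
Changing one of the $nJ$ variables $c_{ir}$ changes $W_2(t)$ by at most $4$. By the bounded differences inequality, $W_2(t)-\bbE W_2(t)$ is sub-Gaussian with variance proxy $4nJ$. Its maximum over the $2^n$ sign vectors therefore has mean at most $\sqrt{8n^2J\log2}\le3Jn/k^2$. These bounds are uniform in $t$, so every design satisfies
\begin{equation}\label{eq:upper}
4J^2\Delta_n(\pi,K)\le\frac1k\Bigl(1+\bbE\Bigl(\frac1n\sum_iz_is_i\Bigr)^2+\frac4k\Bigr).
\end{equation}

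\emph{Lower bound for the optimum.}
Set $t_j=-1$ if unit $j$ is linked, in some factor, to a unit with a smaller index. Set $t_j=1$ otherwise, and let $z_j=s_jt_j$. Fix $i<j$ and $r$, and consider the term
\[
-t_it_j\one\{c_{ir}=c_{jr}\}\bigl(\one\{\ell_{ir}=\ell_{jr}\}-1/J\bigr)
\]
of $4J^2Q(z)$. Condition on the cells and labels of $i$ and $j$ in factor $r$, which determine its absolute value. With conditional probability at least $1-2/k$, neither $i$ nor $j$ has any link other than a possible link to each other in factor $r$. On that event, $t_it_j=-1$ exactly when they are so linked, and the term equals its absolute value. That absolute value has mean $2(1-1/J)/(MJ)$. Summing over the $Jn(n-1)$ terms gives
\[
4J^2\,\bbE Q(z)\ge\frac{2(n-1)}k\Bigl(1-\frac1J\Bigr)\Bigl(1-\frac4k\Bigr).
\]

The vector $z$ is uniform and independent of the cells and labels. Balance it by flipping a random set $F$ of $|\sum_iz_i|/2$ units from the larger arm. This changes $Q$ by at most $4\sum_{i\in F}\sum_{j\ne i}|K_{ij}|$. The values $|K_{ij}|$ are independent of $F$, and $\bbE\sum_{j\ne i}|K_{ij}|\le1$. Since $\bbE|F|\le\sqrt n/2$, the expected change is at most $2\sqrt n$. After multiplication by a fair sign we have a balanced design. For large $n$, its gain is at least
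\[
c=\frac1{4J^2}\cdot\frac2k\Bigl(1-\frac5k\Bigr).
\]
Comparing this with \eqref{eq:upper} and taking $k$ large proves both versions of \eqref{eq:sharp}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:frontier}]
Let $p_n=(\lambda_n-\sqrt{\lambda_n})/n$, so that $p_n\to t$. Use the optimal one-coin design with probability $p_n$, and $\pi_{\sqrt{\lambda_n}}$ otherwise. The covariance of this mixture is at most $(p_nn+\sqrt{\lambda_n})\Id=\lambda_n\Id$. By \eqref{eq:main2}, its gain is at least $\frac12(1+p_n)\Delta_n^*-C\lambda_n^{-1/400}$. So the infimum is at least $(1+t)/2$.

For a $\lambda_n$-bounded design, the expectation in \eqref{eq:sharp} is at most $\lambda_n/n$. The models of Theorem~\ref{thm:sharp} therefore show that the infimum is at most $(1+t)/2+\eps$ for every $\eps>0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:compare}]
(a) An extreme point $x$ of $\{x\in[-1,1]^n:\sum_ix_iX_i=0\}$ has at least $n-d$ entries equal to $\pm1$. So $Q(x)=|x|^2\ge n-d$. A multilinear function on the cube is maximized at a vertex, and hence $\Delta_n^*\ge1-d/n$.

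Fix $u>0$ and a nonzero $y\in\{-1,0,1\}^n$. The ratio $\|y\|_K^2/|y|^2$ is an average of $d$ IID nonnegative variables with mean $1$ and second moment at most $3$. It is therefore below $1-u$ with probability at most $e^{-du^2/6}$. Only $e^{o(n)}$ such $y$ have at most $b_n$ nonzero entries. So, with probability tending to one, all of them satisfy $Q(y)\le u|y|^2$. On that event a $b_n$-blocked design has $\bbE[Q(z)\mid X]\le un$, because terms from different blocks have mean zero. Since $Q\le n$ always and $u$ is arbitrary, the claim follows.

(b) Give the first $n/2$ units independent signs, and let $S=\sum_{i\le n/2}z_iX_i$. For $j>n/2$ set $z_j=-\sgn\ip S{X_j}$, with $\sgn0=1$. Khintchine's inequality gives $\bbE|S|\ge\bbE|S|_1/\sqrt d\ge\sqrt{dn}/2$ and $\bbE|\ip S{X_j}|\ge\bbE|S|/\sqrt2$. So pairs with one unit in each half contribute at least $n\sqrt{n/(8d)}$ to $\bbE Q(z)$. Pairs in the first half contribute zero. Given $S$, the vectors $z_jX_j$ with $j>n/2$ are IID, and their mean has length at most one by Bessel's inequality. So pairs in the second half contribute at least $-n^2/(4d)$. For $d\ge n$, this gives
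\[
\Delta_n^*\ge\sqrt{\frac n{8d}}-\frac n{4d}\ge\frac1{10}\sqrt{\frac nd}.
\]

For any $\mu\ge0$ and $0<\phi\le1$,
\[
\frac\mu{\phi+(1-\phi)\mu}=1+\phi(\mu-1)-\frac{\phi(1-\phi)(\mu-1)^2}{\phi+(1-\phi)\mu}\ge1+\phi(\mu-1)-(\mu-1)^2.
\]
Sum this over the eigenvalues of $K$ and use $\tr K=n$. We obtain $\Delta_n^{\mathrm{GS}}\le\frac1n\bbE\sum_{i\ne j}K_{ij}^2=(n-1)/d$.
\end{proof}

\end{document}
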